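# Kernel-Based Identification of Generic Histogram Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise grouping replaces $n$ histograms on $b$ bins by their matrix of Jensen-Shannon (JS) divergences. We ask what is lost in this step. If $b$ is known and $n\ge 2b$, the exact matrix determines almost every data set up to a common permutation of the bins, and with it the whole Information Bottleneck (IB) problem. The threshold is sharp even for clustering: if $n<2b$ and $2\le k\le n-2$, every data set in some non-empty open set has a twin with the same matrix and no optimal hard IB $k$-partition in common. More generally, we characterize the sets of pairs whose divergences identify almost all data, for any number of bins and for sums of JS kernels with known weights. Exceptions exist for every $n\ge3$: we exhibit two isometric curves of 8-bin histograms with different IB costs. The results concern uniqueness and do not give an efficient reconstruction algorithm.

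## 1 Introduction

Histograms $p_1,\dots,p_n$ can be grouped by comparing them with class prototypes or with each other. The first route leads to the Information Bottleneck (IB) [17]. Its hard version, the Histogram Clustering Model (HCM), seeks a $k$-partition $C$ of $[n]=\{1,\dots,n\}$ that minimizes

$$h^{\rm hcm}(C)=\frac1n\sum_{i\in[n]}d_{\rm KL}(p_i\,\|\,\bar p_{C(i)}),$$

where $\bar p_{C(i)}$ is the mean of the class of $i$. Lange and Buhmann [14] take the second route and keep only the matrix $\mathbf D_{\rm JS}$ of pairwise Jensen-Shannon (JS) divergences, which are squared Hilbert space distances [9]. They compress the data twice more. The matrices of several feature channels are averaged, and the Nyström extension evaluates only the pairs that contain a landmark.

The known links between the two routes are inequalities. Those of [14] lose a constant factor and an additive term. Chaudhuri and McGregor [4] pass through the Hellinger distance and lose a factor $O(\log n)$. Work on embeddings [1] also treats the JS and Hellinger distances as members of one family. A Hellinger matrix certainly discards information, since rotating all the vectors $\sqrt{p_i}$ leaves it unchanged. *Does the JS matrix discard anything?*

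For almost all data, it does not. Suppose each histogram has $d$ free parameters, so that $d=b-1$ for a single channel with $b$ bins. We show that the divergences along the edges of a graph identify almost all data sets, up to relabeling bins, **if and only if the graph is connected and every non-empty set $S$ of objects meets more than $d|S|$ edges** (secs. 2 and 3). Here the channels and their weights are known and the divergences are exact. One need not know which value belongs to which pair. For the full matrix the condition reads $n\ge2d+2$. For $2\le k\le n-2$, this is also the exact threshold for determining the optimal HCM partitions of almost all data. Finally, we count the landmarks needed and construct exceptional data sets of every size (sec. 4).

The closest earlier work is on global rigidity of point configurations. For Euclidean distances there are Hendrickson's necessary conditions [12], a combinatorial characterization in the plane [13], and an algebraic criterion in all dimensions [5, 10]. Unlabeled distances are treated in [3, 11]. Combinatorial characterizations for analytic normed planes and for $\ell_p$-planes with even $p$ appear in [6, 16], and [16] also gives sufficient conditions in higher dimensions. These results do not cover the JS divergence, which is neither polynomial nor translation invariant, and we know of no earlier identification theorem for it. Our characterization holds in every dimension. It rests on the transcendence of the logarithms in the kernel, through the Ax-Schanuel theorem [2].

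## 2 The Jensen-Shannon Kernel on a Graph

Let $\mathcal Y$ be a set of $b$ bins, divided into *channels* of at least two bins each. The channels have fixed positive weights that sum to one. Let $\mathbb M$ be the set of distributions on $\mathcal Y$ that give each channel its weight. With $H$ the entropy in nats,

$$d_{\rm JS}(p\|q)=H\Big(\frac{p+q}2\Big)-\frac{H(p)+H(q)}2 .$$

On $\mathbb M$ this is the weighted average of the JS divergences of the normalized channels, as in the data fusion of [14].

Choose one *reference bin* per channel, and write $y^*$ for the one in the channel of $y$. The remaining $d$ bins are *free* and serve as coordinates on $\mathbb M$. A *data set* is a point $P=(p_1,\dots,p_n)\in\mathbb M^n$, $n\ge2$. Data sets $P,Q$ are *equivalent* if $q_i=\pi p_i$ for all $i$, where $\pi$ is a single permutation of the bins that preserves $\mathbb M$.

For a simple graph $G=([n],E)$, let $E(S)$ be the set of edges with at least one end in $S$.

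**Definition 1.** $G$ *identifies* $P$ if every $Q\in\mathbb M^n$ with the same JS divergences on all edges is equivalent to $P$. $G$ is *redundant* if it is connected and $|E(S)|>d|S|$ for all non-empty $S\subseteq[n]$.

A redundant graph has minimum degree at least $d+1$, so $n\ge d+2$.

**Two Tools:** We use the following case of Ax's theorem ([2], thm. 3). Let $x_1,\dots,x_N$ be positive analytic functions on a ball in $\mathbb R^D$. Assume that their Jacobian has rank $D$ somewhere and that their logarithms are *independent*, meaning linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(x,\log x)$ has transcendence degree at least $N+D$ over $\mathbb R$.

Let $t$ be a bounded system of analytic coordinates on the ball. Let $\mathbb F$ be an algebraic extension of $\mathbb R(t)$ consisting of quotients of analytic functions, and let $x_1,\dots,x_N\in\mathbb F$ be positive and analytic with independent logarithms. We can enlarge this list by shifted coordinates, keeping independence, until the rank condition holds. Since $\mathbb F$ has transcendence degree $D$, the theorem gives:

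- **(A1)** The $\log x_\alpha$ are algebraically independent over $\mathbb F$.
- **(A2)** If $u>0$ is analytic and both $u$ and $\log u$ are algebraic over $\mathbb F(\log x)$, then $u$ is algebraic over $\mathbb F$.

For (A2), adjoining $u$ to the list does not raise the transcendence degree. So $\log u$ depends on the other logarithms, and a power of $u$ lies in $\mathbb F$. By unique factorization, pairwise non-proportional irreducible polynomials in $t$ have independent logarithms.

The second tool is o-minimality with analytic cell decomposition [7, 8]. Call a set *definable* if it is described by a first-order formula in real polynomials and $\exp$.

- **(O)** A definable subset of $\mathbb R^D$ either contains a ball or has a closure of measure zero. A definable family of non-empty sets indexed by a ball has an analytic selection on some smaller ball.

**The Jacobian:** For an edge $e=ij$ put $p_e=p_i+p_j$. The entries $p_{vy}$, for $v\in[n]\cup E$ and $y\in\mathcal Y$, are non-constant and pairwise non-proportional affine functions of $P$. On the interior of $\mathbb M^n$ set $\ell_{vy}=\log p_{vy}$. Then

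$$f_e(P):=2d_{\rm JS}(p_i\|p_j)-2\log2=T_e(P,\ell),\qquad T_e(P,\lambda):=\sum_y\big(p_{iy}\lambda_{iy}+p_{jy}\lambda_{jy}-p_{ey}\lambda_{ey}\big).\tag{1}$$

The map $T$ is affine in $P$ and linear in $\lambda$. Its derivative in $P$ is the $|E|\times dn$ matrix $J(\lambda)$ given by

$$(J(\lambda)z)_e=\langle a_i-a_e,z_i\rangle+\langle a_j-a_e,z_j\rangle,\qquad a_v=(\lambda_{vy}-\lambda_{vy^*})_{y\text{ free}}.\tag{2}$$

Let $\delta$ be a derivation over $\mathbb R$ of a field containing $\mathbb R(P,\ell)$. Since $\delta p_i+\delta p_j-\delta p_e=0$, the product rule gives

$$\delta f=J(\ell)\,\delta P+T(P,\theta(\delta)),\qquad\theta(\delta)_{vy}:=\delta\ell_{vy}-\frac{\delta p_{vy}}{p_{vy}}.\tag{3}$$

Ordinary partial derivatives have $\theta=0$, so $J(\ell)$ is the Jacobian of $f$. For $\lambda=\ell$, the entries of all the $a_v$ are independent indeterminates over $\mathbb R(P)$, by (A1).

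The columns of $J(\ell)$ belonging to $S$ are supported on $E(S)$. Full column rank therefore requires $|E(S)|\ge d|S|$ for all $S$. Conversely, under this condition Hall's theorem assigns $d$ incident edges to each vertex, with no edge assigned twice. Keep only these rows, and specialize $a_e=a_j$ whenever $e=ij$ is assigned to $i$. The matrix becomes block diagonal. Block $i$ has the rows $a_i-a_j$ for $d$ distinct neighbors $j$, and is non-singular.

Now let $G$ be redundant, and suppose $J(\ell)z\in\mathbb R(P)^E$ for a vector $z$ over some extension of $\mathbb R(P,\ell)$. After deleting any edge $e=ij$, the matrix still has full column rank. Hence $z$ is a rational function of the $a_v$ over $\mathbb R(P)$ that does not involve $a_e$. Row $e$ then forces

$$z_j=-z_i,\qquad\langle a_i-a_j,z_i\rangle\in\mathbb R(P).$$

By connectivity, $z_i=\pm z_1$ and $g_i:=\langle a_i-a_1,z_1\rangle\in\mathbb R(P)$ for all $i$. The square matrix with rows $(a_i-a_1,\,g_i)$, $2\le i\le d+2$, is singular. The cofactors of its last column are linearly independent over $\mathbb R(P)$, because each omits a different row of indeterminates. So these $g_i$ vanish, and $z_1=0$. We have shown:

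**Lemma 2.** *(i) $J(\ell)$ has rank $dn$ almost everywhere if $|E(S)|\ge d|S|$ for all $S$, and nowhere otherwise. (ii) If $G$ is redundant and $J(\ell)z\in\mathbb R(P)^E$, then $z=0$.*

## 3 Identification with the JS-Kernel

**Uniqueness Results:** Let $G$ be redundant. A *match* for $P$ consists of a simple graph $G'$ on $[n]$, a bijection $e\mapsto e'$ from $E$ to its edges, and a data set $Q\in\mathbb M^n$ with $f_{e'}(Q)=f_e(P)$ for all $e$. The match is *trivial* if the bijection is induced by a permutation $\sigma$ of $[n]$ and $(q_{\sigma(i)})_i$ is equivalent to $P$. We prove that almost every $P$ has only trivial matches.

The data sets with a non-trivial match form a definable set. Suppose its closure has positive measure. By (O), there are a fixed $G'$, a fixed bijection, and an analytic map $P\mapsto Q$ on an interior ball $U$ that gives a non-trivial match at every point.

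Shrink $U$ so that each entry of $Q$ is positive throughout or identically zero. Then $f$ factors analytically through $Q$, so $Q$ has rank $dn$ somewhere, by Lemma 2(i). After shrinking again, $Q$ is an analytic diffeomorphism onto an open set of interior data sets. Define $q_{vy}$ and $\ell'_{vy}=\log q_{vy}$ using $G'$. Consider the fields of functions on $U$

$$K'=\mathbb R(Q,\ell')\subseteq K=\mathbb R(P,\ell,Q,\ell').$$

Every $f_e$ lies in $K'$.

*Step 1: $P$ and $J(\ell)$ are algebraic over $K'$.* Let $\partial$ be any partial derivative in the coordinates $Q$. It preserves $K'$. It also preserves $K$, since $\partial P$ is the unique solution of $J(\ell)\,\partial P=\partial f$.

Let $\mathcal D$ be the $K$-vector space of derivations of $K$ that vanish on $K'$. If $\delta\in\mathcal D$, then $[\partial,\delta]\in\mathcal D$. For $x=p_{vy}$,

$$\theta([\partial,\delta])_{vy}=\partial\delta\log x-\delta\Big(\frac{\partial x}x\Big)-\frac{\partial\delta x-\delta\partial x}{x}=\partial\Big(\delta\log x-\frac{\delta x}x\Big).$$

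So the $K$-vector space $\theta(\mathcal D)$ is stable under every $\partial$. Take its basis in reduced echelon form. A derivative of a basis vector lies in the space and vanishes at all pivots, so it is zero. The basis therefore consists of real constant vectors. This descent to constants is the device of Ax's own proof.

Let $\lambda=\theta(\delta)$ be a basis vector. Since $\delta f=0$, eq. (3) gives

$$J(\ell)\,\delta P=-T(P,\lambda)\in\mathbb R(P)^E .$$

By Lemma 2(ii), $T(P,\lambda)$ vanishes identically in $P$, and hence $J(\lambda)=0$. By linearity, $T(P,\theta(\delta))=0$ and $J(\theta(\delta))=0$ for every $\delta\in\mathcal D$. Now (3) yields $\delta P=0$. Consequently $\theta(\delta)=\delta\ell$ and $\delta(J(\ell))=J(\delta\ell)=0$. In characteristic zero, an element killed by all of $\mathcal D$ is algebraic over $K'$.

*Step 2: $P$ is algebraic over $\mathbb R(Q)$.* Fix $e=ij$ and put $r_y=p_{iy}/p_{ey}$. For each free $y$, row $e$ of $J(\ell)$ contains the logarithms of

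$$u=\frac{r_y}{r_{y^*}},\qquad\tilde u=\frac{1-r_y}{1-r_{y^*}}.$$

By Step 1 and (A2), $u$ and $\tilde u$ are algebraic over $\mathbb R(Q)$. So are $r_{y^*}=(1-\tilde u)/(u-\tilde u)$ and $r_y=ur_{y^*}$. By connectivity, so are all ratios $p_{jy}/p_{1y}$.

For a channel of weight $w$, the entries of $p_1$ solve the linear system

$$\sum_{y\text{ in the channel}}\frac{p_{jy}}{p_{1y}}\;p_{1y}=w,\qquad j\in[n].$$

A channel has at most $d+1<n$ bins, so the coefficient matrix has full column rank over $\mathbb R(P)$. This proves the claim.

*Step 3: the entries agree edge by edge.* Extend the $\ell_{vy}$ by some of the $\ell'_{vy}$ to a basis of the joint $\mathbb Q$-span modulo constants. By Step 2 and (A1), this basis is algebraically independent over $\mathbb R(P,Q)$. For an edge $e$ at $i$, compare the coefficients of $\ell_{iy}$ in $f_e(P)=f_{e'}(Q)$. This expresses $p_{iy}$ as a $\mathbb Q$-linear combination of entries of $Q$. So the diffeomorphism between $P$ and $Q$ is affine.

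The $q_{vy}$ are thus non-constant, pairwise non-proportional affine functions of $P$. Apply (A1) to one representative from each proportionality class among all the $p_{vy}$ and $q_{vy}$. In $f_e(P)=f_{e'}(Q)$, each term $\pm x\log x$ on the left must be matched by a unique term $\pm x'\log x'$ on the right with the same coefficient. As $x,x'>0$, the signs agree and $x=x'$. For $e=ij$ and $e'=i'j'$ we obtain equalities of sets of functions,

$$\{p_{iy},p_{jy}\}_y=\{q_{i'y},q_{j'y}\}_y,\qquad\{p_{ey}\}_y=\{q_{e'y}\}_y.\tag{4}$$

*Step 4: the match is trivial.* Each vertex $i$ lies on two edges, and their images share at most one vertex. The entries of $Q$ are distinct functions. So (4) shows that the images do share a vertex $\sigma(i)$, and that $q_{\sigma(i)}=\pi_ip_i$ for a permutation $\pi_i$ of the bins. The map $\sigma$ is injective and induces $e\mapsto e'$.

A function $p_{iy}+p_{jy'}$ is an entry of $p_e$ only if $y=y'$. The second equality in (4) therefore gives $\pi_i=\pi_j$ on every edge, and all $\pi_i$ coincide. The common permutation maps an open part of $\mathbb M$ into $\mathbb M$, so it preserves $\mathbb M$. The match is trivial, contrary to its choice. This proves:

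**Theorem 3.** *Let $G$ be redundant. Outside a closed set of measure zero, every $P\in\mathbb M^n$ has only trivial matches. In particular, $G$ identifies $P$. Moreover, given $n$ and $\mathbb M$, the unordered list of the $|E|$ divergences determines both $G$ and $P$ up to relabeling objects and bins.*

The theorem also applies to count data. A compact null set has Jordan content zero. So among the data sets with $N$ counts per object and channel, the exceptional fraction tends to zero as $N\to\infty$.

**Ambiguity Results:** Now let $G$ fail to be redundant. We show that the data sets it does not identify have positive measure. By (O), they then contain a ball. There are four cases.

*(a) $G$ is disconnected.* Transpose two bins of a channel in one component only. If all entries of $P$ are distinct, the result is not equivalent to $P$.

*(b) Some $S$ has $|E(S)|<d|S|$.* By Lemma 2(i) and the constant rank theorem, almost every $P$ lies in a fiber of $f$ of positive dimension. Equivalence classes are finite.

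In the remaining cases $G$ is connected, $|E(S)|\ge d|S|$ for all $S$, and equality holds for some non-empty $S$.

*(c) Equality holds for some $S\ne[n]$.* We use a parity argument as in [10, 12]. Fix an interior histogram $p_0$. By compactness, there is $\epsilon>0$ such that every chain from $p_0$ of at most $n$ steps, each of divergence at most $\epsilon$, stays in the interior. Fix the $p_j$, $j\notin S$, within divergence $\epsilon$ of $p_0$ and with distinct entries.

Let $g:\mathbb M^S\to\mathbb R^{E(S)}$ record the divergences, and let $B=(-\infty,\epsilon)^{E(S)}$. By connectivity, $g^{-1}(B)$ lies in the interior. Thus $g:g^{-1}(B)\to B$ is a proper smooth map between manifolds of equal dimension. It misses the negative vectors, so its degree modulo 2 is zero and every regular value has an even number of preimages.

For almost every choice of the fixed $p_j$, the Jacobian determinant of $g$ is non-zero almost everywhere, by Lemma 2(i). By Sard's theorem, almost every point of $g^{-1}(B)$ then shares its image with a second point. The two data sets are not equivalent, since only the identity fixes $p_j$. Hence $G$ fails to identify almost every $P$ near $(p_0,\dots,p_0)$.

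*(d) Equality holds only for $S=[n]$.* Here $|E|=dn$, and any $r$ vertices with $0<r<n$ span at most $dr-1$ edges. The parity argument is not available, because solutions may escape through the boundary. We will instead make one bin nearly Euclidean and reflect it.

We first need a rank computation. Take scalar indeterminates $\xi_i$, and vectors $a_v$ of $d-1$ indeterminates for $v\in[n]\cup E$. For $e=ij$ consider the linear form

$$L_e=(\xi_i-\xi_j)(\zeta_i-\zeta_j)+(\xi_i-\xi_j)^4\gamma+\langle a_i-a_e,u_i\rangle+\langle a_j-a_e,u_j\rangle\tag{5}$$

in scalar unknowns $\gamma,\zeta_i$ and vector unknowns $u_i$. Suppose these forms are dependent. Let $E_0$ be a minimal dependent set and $Z$ its common kernel, so that $Z$ has codimension $|E_0|-1$.

For $e=ij\in E_0$, the space $Z$ is already cut out by $E_0\setminus\{e\}$, so it has a basis not involving $a_e$ (cf. the generic-point arguments in [15]). Substituting this basis into $L_e$ shows that on $Z$

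$$u_j=-u_i,\qquad\zeta_j-\zeta_i=(\xi_i-\xi_j)^3\gamma+\frac{\langle a_i-a_j,u_i\rangle}{\xi_i-\xi_j}.\tag{6}$$

Consider a component of $E_0$ with $r$ vertices. Along a spanning tree, (6) eliminates $d(r-1)$ of its unknowns. If the component has at most $d(r-1)$ edges, this gives at least one independent condition per edge.

Otherwise, repeatedly deleting vertices of degree at most $d$ leaves a non-empty subgraph of minimum degree at least $d+1$. In it we can choose cycles $\Gamma_1,\dots,\Gamma_d$, each containing a vertex that lies on no later cycle. If the component is bipartite, then $u_i=\pm u$ according to the side of $i$. Summing (6) around $\Gamma_s$ gives $c_s\gamma+\langle\beta_s,u\rangle=0$, where

$$c_s=\sum_{i\in\Gamma_s}(\xi_i-\xi_{i^+})^3\ne0,\qquad\beta_s=\sum_{i\in\Gamma_s}\pm\Big(\frac1{\xi_i-\xi_{i^+}}+\frac1{\xi_{i^-}-\xi_i}\Big)a_i,$$

and $i^-,i^+$ are the neighbors of $i$ on the cycle. All coefficients in $\beta_s$ are non-zero. By the choice of cycles, the entries of $\beta_1,\dots,\beta_d$ are algebraically independent over $\mathbb R(\xi)$. The $d$ equations therefore force $\gamma=0$ and $u=0$. If the component is not bipartite, (6) gives $u_i=0$ on it directly, and one cycle gives $\gamma=0$.

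In both situations $\zeta$ is constant on the component. We get $dr-1$ independent conditions on its own unknowns, and also $\gamma=0$. The component has at most $dr-1$ edges unless it is all of $E$, and in that case $\gamma=0$ is the $dn$-th condition. Summing over components, $Z$ has codimension at least $|E_0|$. This contradiction proves:

**Lemma 4.** *In case (d), the forms (5) are linearly independent.*

Number the free bins $1,\dots,d$ and set $p_{iy}=\eta z_{iy}$, with $z\in\mathbb R_{>0}^{dn}$ and $\eta>0$ small. The reference bins contribute $O(\eta^2)$ to each divergence. So $2d_{\rm JS}(p_i\|p_j)/\eta$ extends analytically to $\eta=0$, with value

$$\hat f_e(z)=\sum_{y=1}^d\psi(z_{iy},z_{jy}),\qquad\psi(x,x')=x\log\frac{2x}{x+x'}+x'\log\frac{2x'}{x+x'}.$$

Parametrize the first bin by $z_{i1}=(1/t+\xi_i)^2$, with $\xi_n=0$ and small $t\ne0$ of either sign. Let $\omega\in\mathbb R^{dn-1}$ collect $\xi_1,\dots,\xi_{n-1}$ and the $z_{iy}$ with $y\ge2$. The function $\psi$ is homogeneous of degree one, and

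$$\psi\big((1+s)^2,(1-s)^2\big)=4s^2-\tfrac43s^4+O(s^6).$$

Hence $F(t,\omega):=\hat f(z(t,\omega))$ extends analytically across $t=0$, with

$$F_e(t,\omega)=(\xi_i-\xi_j)^2+\sum_{y\ge2}\psi(z_{iy},z_{jy})-\frac{t^2}{12}(\xi_i-\xi_j)^4+O(t^3).\tag{7}$$

Define two maps by

$$\Phi_e^\pm(\tau,\omega)=\begin{cases}F_e(\pm\sqrt\tau,\omega)&\tau\ge0,\\ F_e(0,\omega)-\tau(\xi_i-\xi_j)^4/12&\tau\le0.\end{cases}$$

By (7), both are $C^1$ and they have the same derivative at $\tau=0$. Up to scaling columns, this derivative is the matrix of (5) with $\zeta_n=0$, where

$$a_i=(\log z_{iy})_{y\ge2},\qquad a_e=\Big(\log\frac{z_{iy}+z_{jy}}2\Big)_{y\ge2}.$$

The forms depend on $\xi$ and $\zeta$ only through differences. So by Lemma 4 and (A1), the derivative is non-singular for almost every $\omega$. Call $\omega$ *good* if this holds and $\xi_1\ne0$.

For good $\omega$, the local map $(\Phi^-)^{-1}\circ\Phi^+$ fixes $(0,\omega)$ and has the identity as its derivative there. For small $t>0$ we thus find $z=z(t,\omega)$ and $\tilde z=z(\tilde t,\tilde\omega)$ with

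$$\hat f(z)=\hat f(\tilde z),\qquad\tilde t=-t+o(t),\qquad\tilde\omega=\omega+o(t^2),\tag{8}$$

and $\tilde z$ is a regular point of $\hat f$.

No permutation of the free bins relates $z$ and $\tilde z$. It would have to fix the first bin, which is the only large one, but $z_{11}-z_{n1}=\xi_1(2/t+\xi_1)$ has opposite signs at the two points. By the implicit function theorem, for small $\eta>0$ every $z'$ near $z$ has a *twin* $\tilde z'$ near $\tilde z$ whose histograms have exactly the same JS divergences on $E$. An equivalence would have to preserve the set of free bins, which are the small ones. So the twins are inequivalent, and case (d) is complete. Together with Theorem 3 this gives:

**Theorem 5.** *A graph on $n\ge2$ vertices identifies almost every data set in $\mathbb M^n$ if and only if it is redundant. Any other graph fails on a non-empty open set.*

**Consequences for the Information Bottleneck:** In the complete graph, $s$ vertices meet $s\big(n-\frac{s+1}2\big)$ edges. So the complete graph is redundant exactly when $n\ge2d+2$. Equivalent data sets define the same IB problem. We show that below this threshold even the optimal partitions can differ.

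Let $2\le k\le n-2$ and $n\le2d+1$, which implies $d\ge2$. The graph $K_{2d+1}$ falls under case (d). Apply the construction to it, and cluster only the first $n$ objects. The reference bins contribute $O(\eta^2)$ to the HCM cost. So as $\eta\to0$, the quantity $nh^{\rm hcm}(C)/\eta$ converges locally uniformly to

$$\hat h_C(z)=\sum_{i\le n}\sum_{y\le d}z_{iy}\log\frac{z_{iy}}{\bar z_{C(i)y}}.$$

This too extends analytically across $t=0$. Expanding with $(1+s)^2\log(1+s)=s+\frac32s^2+\frac13s^3+O(s^4)$ gives

$$\hat h_C(z(t,\omega))=A_C+B_C+\tfrac23\,t\,M_C+O(t^2).\tag{9}$$

Here $B_C$ is the contribution of the bins $y\ge2$, and

$$A_C=2\sum_{i\le n}(\xi_i-\bar\xi_{C(i)})^2,\qquad M_C=\sum_{i\le n}(\xi_i-\bar\xi_{C(i)})^3.$$

Unlike (7), eq. (9) has a term linear in $t$. We use it to break a tie in opposite directions.

Take distinct $k$-partitions $C_0,C_1$, each with $k-1$ singletons and one class of size $n-k+1\ge3$. The polynomials $M_{C_0}$ and $M_{C_1}$ differ. Choose a good $\omega$ at which $C_0$ uniquely minimizes $B_C$, $C_1$ uniquely minimizes $A_C$, and $M_{C_0}\ne M_{C_1}$. To find one, make the relevant coordinates equal within classes and distinct between classes, and then perturb.

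Replacing $\xi$ by $c\xi$, $c>0$, only rescales columns of the derivative, so $\omega$ stays good. The costs at $t=0$ become $c^2A_C+B_C$, with unique minimizer $C_0$ for small $c$ and $C_1$ for large $c$. For each value $\mu$, the set of $c$ at which some minimizer has $M_C(\xi)=\mu$ is closed. Finitely many such sets cover $(0,\infty)$ and at least two are non-empty, so two of them intersect. Fix $c$ in such an intersection.

The partitions tied for the optimum at $t=0$ now have at least two different values of $M_C$. By (8) and (9), for small $t>0$ every optimal partition of $z$ minimizes $M_C$ among the tied ones, while every optimal partition of $\tilde z$ maximizes it. The two sets of optima are disjoint, and this persists for nearby twins and small $\eta$. Discarding the unused objects maps open sets to open sets. We arrive at:

**Theorem 6.** *If $n\ge2d+2$, then for almost every $P\in\mathbb M^n$, every data set in $\mathbb M^n$ with the same $\mathbf D_{\rm JS}$ has the same HCM and IB cost functions. If $n\le2d+1$ and $2\le k\le n-2$, then every $P$ in some non-empty open set has a twin with the same $\mathbf D_{\rm JS}$ and no optimal HCM $k$-partition in common with $P$. For a single channel, the threshold is $n=2b$.*

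## 4 Examples

**Sparse Designs and Landmarks:** By Theorem 5, identifying almost all data takes at least $dn+1$ divergences. This number suffices whenever $n\ge2d+2$. Place the objects on a cycle and join those at cyclic distance at most $d$. The graph is connected and $2d$-regular, so every proper non-empty $S$ meets more than $d|S|$ edges. Any one further edge makes it redundant.

The Nyström scheme with $1\le m<n$ landmarks evaluates all pairs that contain a landmark. For a set of $\mu$ landmarks and $\nu$ other objects, the number of spanned edges minus $d$ times its size is

$$g(\mu,\nu)=\binom\mu2+\mu\nu-d(\mu+\nu).$$

Passing to complements, redundancy means that the full set is the unique maximizer of $g$. This requires $g(m,n-m)>g(0,0)=0$, that is,

$$(m-d)\,n>\binom{m+1}2.\tag{10}$$

The condition is also sufficient. It implies $m>d$, so $g(m,\nu)$ increases strictly with $\nu$. Moreover $g(0,\nu)\le0$, and $g$ is convex in $\mu$. Thus *the landmark divergences identify almost all data exactly when (10) holds*.

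The experiments in [14] have 13 channels of 12 bins, so $d=143$, with $n=128^2$ and $m=500$. At these sizes, and with fixed channel weights, 144 landmarks are necessary and sufficient to determine all 13 channels of almost every data set from the fused divergences.

**Two Isometric Curves:** One might hope that sufficiently many distinct histograms are always identified. We show that this fails for a single channel with eight bins. For $s\in(3,4)$ put

$$x_0=s,\qquad x_1=1-\frac1s,\qquad x_2=\frac1{1-s},$$

with indices modulo 3. Then $x_{j+1}=1-1/x_j$ and $x_0x_1x_2=-1$. The thirteen functions

$$x_0+x_1+x_2-\tfrac32,\qquad x_j,\quad x_{j+1}-1,\quad1-x_j-x_{j+1},\quad\tfrac12-x_{j+2}\qquad(j=0,1,2)\tag{11}$$

sum to zero. On $(3,4)$, seven are negative and six are positive, the latter with sum $3x_0+x_1-x_2-1<13$.

Let the first seven entries of $p(s)$ be the six positive functions divided by 13, and a zero. Let those of $q(s)$ be the absolute values of the seven negative functions, divided by 13. The same eighth entry completes both to distributions. With $\varphi(x)=x\log|x|$ and $v$ running over (11),

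$$H\Big(\frac1r\sum_{i\le r}q(s_i)\Big)-H\Big(\frac1r\sum_{i\le r}p(s_i)\Big)=\frac{R_r}{13r},\qquad R_r:=\sum_v\varphi\big(v(s_1)+\dots+v(s_r)\big).\tag{12}$$

Write $X_j=\sum_{i\le r}x_j(s_i)$.

First let $r=2$. Put $\rho_j=x_j(s_1)x_j(s_2)$, $W_j=X_j-1$, $V=W_0+W_1+W_2$ and $Y_j=W_j+W_{j+1}$. Direct substitution gives

$$X_{j+1}-2=-\frac{X_j}{\rho_j},\quad Y_j=\frac{X_j(\rho_j-1)}{\rho_j},\quad W_{j+2}=(1-\rho_j)\rho_{j+2},\quad V=-W_0W_1W_2.$$

It follows that

$$\varphi(X_j)+\varphi(X_{j+1}-2)-\varphi(Y_j)=X_j\log|\rho_j|-Y_j\log|\rho_j-1|,$$

$$\varphi(V)-\sum_j\varphi(W_{j+2})=\sum_jY_j\big(\log|\rho_j-1|+\log|\rho_{j+2}|\big).$$

Summing the first identity over $j$ and adding the second,

$$R_2=\sum_j(X_j+Y_{j+1})\log|\rho_j|=(V+1)\log|\rho_0\rho_1\rho_2|=0.$$

Setting $s_1=s_2$ in (12) also gives $R_1=0$. The two curves therefore have identical JS divergences.

Now let $r\ge3$. Evaluate the thirteen rational functions $\sum_iv(s_i)$ at $(N,\dots,N,(1-r)N)$ for large $N$. There $\kappa:=-\sum_i1/s_i$ is non-zero and of order $1/N$, and

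$$X_0=0,\qquad X_1=r+\kappa,\qquad X_2=\kappa+O(N^{-2}).$$

All thirteen values are finite, and only $X_0$ is zero. So when $R_r$ is expanded in logarithms of irreducible polynomials, $\log(s_1+\dots+s_r)$ has the non-zero coefficient $s_1+\dots+s_r$.

By (12), the HCM costs of a partition on the two curves differ by $1/(13n)$ times a sum of terms $R_r$, one per class, in disjoint sets of variables. If some class has at least three members, (A1) shows that this analytic function is not identically zero. Hence:

**Theorem 7.** *The 8-bin curves above satisfy $d_{\rm JS}(p(s)\|p(s'))=d_{\rm JS}(q(s)\|q(s'))$ for all $s,s'\in(3,4)$. For every $n\ge3$ and almost all $s_1,\dots,s_n\in(3,4)$, the data sets $(p(s_i))_i$ and $(q(s_i))_i$ nevertheless have different HCM costs on every partition with a class of size at least three.*

## 5 Conclusions

For almost all data, the JS kernel matrix is a lossless encoding of the histograms, up to the names of the bins, exactly when it has more pairwise entries than the data have parameters. Fusing channels with known weights preserves this property, and so does passing to any redundant set of pairs. Below the threshold, the matrix can leave the optimal HCM partition undetermined.

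These are statements about exact values. It remains open whether the histograms can be reconstructed in polynomial time, how much precision this would take, and how few bins admit a pair of curves as in Theorem 7.
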